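# Divide and Halve: Sharp Memory Bounds for Local Low-Rank Task Representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local model space projection (LMSP) describes an old task in continual learning by a kernel-weighted average of $m$ rank-$r$ models placed at random anchor points. Orthogonal projection, however, protects a linear subspace, and this average need not have low rank. We ask how many directions are needed to protect it, and prove a sharp *halving law*. For bounded local models fitted in parallel and every non-integer $c>0$, the worst-case energy outside the best $rm^c$ directions tends to $2^{-\lfloor c\rfloor}$ as $m\to\infty$. The upper bound holds for every product kernel, bandwidth and matrix size. It is attained by Gaussian kernels and least-squares local fits on a sign matrix. We also show that a global SVD of rank $rm^{1+o(1)}$ matches the accuracy of every such scheme, whereas well-chosen anchors can outperform random ones by an arbitrary polynomial factor. Finally, a vanishing reconstruction error can coexist with local model spaces that protect a vanishing fraction of the task.

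## 1 INTRODUCTION

A continual learning (CL) system must acquire new tasks without damaging old ones. Orthogonal-projection methods do this by storing, for each layer, a subspace containing most of the old representations and keeping later updates orthogonal to it [Saha et al., 2021]. This subspace is usually obtained by a singular value decomposition (SVD). To avoid that computation, Shang et al. [2025] proposed LMSP. It samples $m$ entries of the representation matrix as anchors, fits a rank-$r$ model around each, and stores the local bases. The motivation is that a Nadaraya–Watson average of the local models approximates the original matrix.

This motivation leaves a basic question open. Each unnormalized kernel weight has rank one, so the numerator of the average has rank at most $mr$. The denominator, however, acts entrywise and can raise the rank far beyond $mr$. *How many global directions does an average of $m$ local models really have?*

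Smoothness-based estimates do not settle this question, since they deteriorate as the bandwidth shrinks and the dimension grows. In this paper, we answer it without any smoothness or geometric assumption. Our main results are as follows:

- We show that $rm^{D+o(1)}$ directions leave energy at most $2^{-D}+o(1)$, and that $o(rm^{D+1})$ directions can leave at least $2^{-D}-o(1)$. Each further factor of $m$ in memory therefore halves the worst-case leakage. For jointly fitted models, the upper bound holds up to a factor $6D$.
- We prove that a global SVD of rank $rm^{1+o(1)}$ is asymptotically as accurate as any parallel local scheme with random anchors. The exponent $1$ is optimal.
- We construct matrices that $m$ chosen anchors reconstruct with vanishing error, but polynomially many random anchors do not. For the same matrices, the stored local bases capture almost none of the energy.

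## 2 RELATED WORK

**1) Local Low-Rank Approximation:** The reconstruction studied here is the LLORMA estimator of Lee et al. [2013, 2016], who bound its error under Hölder assumptions. Shang et al. [2025] use those bounds to compare local and global projected updates. Ding and Zhai [2024] show that mixtures of low-rank matrices with unrestricted gates can express arbitrary matrices. To our knowledge, the spectrum of the product-kernel reconstruction with random anchors has not been determined before.

**2) Approximate Rank:** Three lines of work are closest to ours.

- *Smooth kernels:* Udell and Townsend [2019] and Wang et al. [2018] bound approximate rank through derivatives and latent dimension. Staircases indexed by polynomial degree appear in the latter work and in Ghorbani et al. [2021]. Our steps are indexed by the number of interacting anchors.
- *Unions of rectangles:* With indicator kernels and all-ones models, the reconstruction is the indicator of a union of $m$ rectangles. For arbitrary rectangles, the quantum disjointness protocol of Bottesch et al. [2015] yields rank $\exp(\tilde O(m^{1/4}))$ at constant mean-square error. For random anchors we obtain polynomial rank, for every kernel.
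- *Random formulas:* Klivans et al. [2010] approximate random DNFs by low-degree polynomials in the number of satisfied terms. Our truncated inclusion–exclusion is similar in spirit, but our kernels have no Fourier structure.

**3) Tools:** We use several standard devices: the exponential race (Gumbel-max trick), Maurey's sampling argument, Poisson–Charlier expansions [Last and Penrose, 2017], the decomposition of Hoeffding [1948], and entrywise polynomial approximation. The first-order weight $1/2$ is familiar from variance calculations for bagged nearest neighbours [Demirkaya et al., 2024]. Our contribution is to show that the order of this expansion determines the exponent of the rank.

## 3 THE MEMORY COST OF LOCAL REPRESENTATIONS

Section 3.1 fixes the model, and Section 3.2 states the halving law. Sections 3.3 and 3.4 treat the global SVD and the choice of anchors.

### 3.1 LOCAL REPRESENTATION AND LEAKAGE

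For $M\times N$ matrices, write $\langle A,B\rangle=\frac1{MN}\sum_{x,y}A(x,y)B(x,y)$ and $\|A\|^2=\langle A,A\rangle$.

**Definition 3.1** (Local Scheme)**.** A local scheme of rank $r$ consists of nonnegative kernels $K$ on $[M]^2$ and $K'$ on $[N]^2$, anchors $s_q=(i_q,j_q)$ for $q\in[m]$, and local models $L_q\in[-1,1]^{M\times N}$ of rank at most $r$. Its reconstruction is

$$
\hat R(x,y)=\frac{\sum_{q}K(i_q,x)K'(j_q,y)L_q(x,y)}{\sum_{q}K(i_q,x)K'(j_q,y)},\qquad 0/0:=0. \tag{1}
$$

In a *random-anchor* scheme, the kernels are fixed and the anchors are independent and uniform on $[M]\times[N]$. The scheme is *parallel* if $L_q=L(s_q)$ for a fixed map $L$. It is *joint* if each $L_q$ may depend on all the anchors.

LMSP uses random anchors and parallel fits. Without its ridge terms, its fit to a representation matrix $R$ is

$$
L(i,j)\in\underset{\operatorname{rank}L\le r}{\arg\min}\ \sum_{x,y}K(i,x)K'(j,y)\,(L(x,y)-R(x,y))^2. \tag{2}
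$$

Our upper bounds allow any fitting rule, after scaling the local models into $[-1,1]$.

**Definition 3.2** (Leakage)**.** The leakage of $A$ at memory $k$ is $\tau_k(A)=\min_{\operatorname{rank}B\le k}\|A-B\|^2$.

To interpret this quantity, let $P$ project onto the stored subspace of a square linear layer with old inputs $A$. An update $\Delta$ with $\Delta P=0$ and spectral norm at most one satisfies $\|\Delta A\|\le\|(I-P)A\|$, with equality for $\Delta=I-P$. Thus $\tau_k(A)$ is the smallest worst-case squared output drift achievable with $k$ stored directions.

### 3.2 THE HALVING LAW

Write $\kappa_C(m)=\exp\big(C\sqrt{\log m}\,(\log\log m)^2\big)=m^{o(1)}$.

**Theorem 3.3.** *For every integer $D\ge1$ there are constants $C,m_0$ such that the following hold for every random-anchor scheme with $m\ge m_0$ and every $k\ge rm^D\kappa_C(m)$:*

*(1) if the scheme is parallel, then $\mathbb E\,\tau_k(\hat R)\le2^{-D}+1/\log m$;*

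*(2) if the scheme is joint, then $\mathbb E\,\tau_k(\hat R)\le6D\,2^{-D}+1/\log m$.*

The basic idea is to write (1) as an average of nearest-anchor rules, and to expand the event that no other anchor is nearer. Keeping the terms that involve at most $D$ anchors costs $2^{-D}$. There are $O(m^D)$ such terms. Because the row and column of an anchor are independent, each term can be approximated with rank $rm^{o(1)}$. The proof is in Appendix A.

The next result shows that neither the exponent nor the constant in part (1) can be improved.

**Theorem 3.4.** *For every $m$ and every power of two $r$, there are a matrix and Gaussian kernels for which the fits (2) form a parallel random-anchor scheme with the following property. For each fixed integer $D\ge0$, if $m\to\infty$ and $k=o(rm^{D+1})$, then*

$$\liminf\mathbb E\,\tau_k(\hat R)\ge2^{-D}.$$

*For $r=1$, the matrix is a rescaled sign matrix, and the kernels use the Euclidean distances between its own rows and between its own columns.*

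The proof is in Appendix B. Rounding $r$ down to a power of two and combining the two theorems gives, for every $r$ and every non-integer $c>0$,

$$
\lim_{m\to\infty}\ \sup\ \mathbb E\,\tau_{rm^c}(\hat R)=2^{-\lfloor c\rfloor}. \tag{3}
$$

The supremum is over parallel random-anchor schemes of rank $r$ on matrices of all sizes.

### 3.3 LOCAL MODELS VERSUS THE GLOBAL SVD

By (3), the reconstruction can have far more than $mr$ significant directions. With random anchors, however, the additional directions do not help to approximate a target fixed in advance.

**Theorem 3.5.** *There are absolute constants $C,m_0$ such that, for every matrix $R$, every parallel random-anchor scheme with $m\ge m_0$, and every $k\ge rm\,\kappa_C(m)$,*

$$
\sqrt{\tau_k(R)}\ \le\ \|R-\mathbb E\hat R\|+\frac1{\log m}\ \le\ \big(\mathbb E\|R-\hat R\|^2\big)^{1/2}+\frac1{\log m}.
$$

The first inequality says that the SVD competes even with the average of infinitely many independent runs of the scheme. The proof is in Appendix C.

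### 3.4 THE EFFECT OF ANCHOR SELECTION

Shang et al. [2025] observed little difference between random and clustered anchors on their benchmarks. In the worst case, the choice of anchors matters by more than any polynomial factor.

**Theorem 3.6.** *For every $m$ there are a matrix $R^\star$ with entries in $[-1,1]$, Gaussian kernels on auxiliary row and column features, and $m$ anchors such that, as $m\to\infty$, we have $\|R^\star\|\to1$ and:*

*(1) the rank-one fits (2) to $R^\star$ at these anchors give $\|R^\star-\hat R\|\to0$;*

*(2) the projection $P$ onto the sum of their column spaces gives $\|PR^\star\|\to0$;*

*(3) for fixed $c\ge1$, every parallel random-anchor scheme of rank $r'$ with $m'\ge m$ anchors and $r'm'\le m^c$, whatever its kernels, has a reconstruction $\hat R'$ with*
$$\mathbb E\|R^\star-\hat R'\|^2\ge2^{-\lfloor c\rfloor}-o(1).$$

Parts (1) and (2) show that an accurate local reconstruction does not certify that the local bases protect the task. The proof is in Appendix D.

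## 4 ILLUSTRATIVE RESULTS

**1) Memory for a Prescribed Leakage:** If $\varepsilon\in(0,1)$ is not a power of $1/2$, then (3) shows that worst-case expected leakage $\varepsilon$ takes $rm^{\lceil\log_2(1/\varepsilon)\rceil+o(1)}$ directions. Table 1 lists some values.

Table 1: Necessary and sufficient memory, up to a factor $m^{o(1)}$.

| Leakage | 0.6 | 0.3 | 0.1 | 0.05 | 0.01 |
|---|---|---|---|---|---|
| Directions | $rm$ | $rm^2$ | $rm^4$ | $rm^5$ | $rm^7$ |

**2) Tightness of Theorem 3.5:** Index rows by $(a,\xi)$ and columns by $(c,\eta)$, both in $[b]\times\{\pm1\}^b$, and let $R=\xi_c\eta_a$. The $b^2$ blocks obtained by fixing $(a,c)$ have rank one. Their zero-padded left factors are orthogonal with equal norms, as are their right factors. Hence $\tau_k(R)=1-k/b^2$ for integers $k\le b^2$.

Block-indicator kernels, with the blocks as local models, give $\mathbb E\|R-\hat R\|^2=(1-b^{-2})^m$. For $1\le k=o(m)$, take $b=\lceil(km)^{1/4}\rceil$. The local error then tends to $0$, while the SVD error tends to $1$.

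**3) Scope:** These are worst-case statements, asymptotic in $m$, and the lower bounds use matrices much larger than $m$. We report no experiments and make no claim about running time or about small anchor counts.

## 5 CONCLUSION

We determined how many global directions are contained in a kernel average of randomly anchored local low-rank models. For parallel fits, the worst-case leakage halves at each integer power of the number of anchors. The same analysis shows that random anchors cannot outperform an SVD of nearly the same total rank, although chosen anchors can. It remains open whether the factor $6D$ for joint fits is needed, and how far $\kappa_C(m)$ can be reduced.

## References

R. Bottesch, D. Gavinsky, and H. Klauck. Correlation in hard distributions in communication complexity. arXiv:1508.05189, 2015.

E. Demirkaya, Y. Fan, L. Gao, J. Lv, P. Vossler, and J. Wang. Optimal nonparametric inference with two-scale distributional nearest neighbors. *JASA*, 2024.

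B. Ding and J. Zhai. Retrieval with learned similarities. arXiv:2407.15462, 2024.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

A. Klivans, H. Lee, and A. Wan. Mansour's conjecture is true for random DNF formulas. In *COLT*, 2010.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

J. Lee, S. Kim, G. Lebanon, and Y. Singer. Local low-rank matrix approximation. In *ICML*, 2013.

J. Lee, S. Kim, G. Lebanon, Y. Singer, and S. Bengio. LLORMA: Local low-rank matrix approximation. *JMLR*, 2016.

S. Sachdeva and N. Vishnoi. Approximation theory and the design of fast algorithms. arXiv:1309.4882, 2013.

G. Saha, I. Garg, and K. Roy. Gradient projection memory for continual learning. In *ICLR*, 2021.

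J. Shang, S. Shao, T. Tong, F. Yang, Y. Chen, Y. Jiao, J. Liu, and Y. Gao. Divide and orthogonalize: Efficient continual learning with local model space projection. In *UAI*, 2025.

M. Udell and A. Townsend. Why are big data matrices approximately low rank? *SIAM Journal on Mathematics of Data Science*, 2019.

R. Wang, Y. Li, and E. Darve. On the numerical rank of radial basis function kernels in high dimension. *SIAM Journal on Matrix Analysis and Applications*, 2018.

# Appendix

## A PROOF OF THEOREM 3.3

Fix $D\ge1$. For $0\le l<D$, $t\ge0$ and integers $\nu\ge0$, define

$$
\pi_l(t)=e^{-t}\sum_{a<D-l}\frac{t^a}{a!},\qquad \rho(t,\nu)=\mathbf 1[\nu=0]-\sum_{l<D}(-1)^l\binom\nu l\pi_l(t).
$$

Each $\pi_l$ is decreasing, $1$-Lipschitz and $[0,1]$-valued.

**Lemma A.1.** *Let $(t_q)$ be a unit-rate Poisson process on $[0,m]$. Let $\nu_q=\#\{p:t_p<t_q\}$ and $X=\sum_qg_q\,\rho(t_q,\nu_q)$, where the $g_q\in[-1,1]$ are arbitrary random variables. Then $\mathbb EX^2\le6D\,2^{-D}$. If the pairs $(t_q,g_q)$ form a Poisson process, then $\mathbb EX=0$ and $\mathbb EX^2\le2^{-D}$.*

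*Proof.* We use the Mecke formula [Last and Penrose, 2017, Theorem 4.4]. For a Poisson process $\Pi$ with intensity $\lambda$, the expected sum of an integrable $f(z_1,\dots,z_a,\Pi)$ over ordered tuples of distinct points equals $\int\mathbb Ef(z_1,\dots,z_a,\Pi\cup\{z_1,\dots,z_a\})\,d\lambda^a$.

Let $c_l(t,\nu)$ be the coefficient of $z^l$ in $f(z)=e^{zt}(1-z)^\nu$. Since $f(1)=e^t\mathbf 1[\nu=0]$, expanding gives

$$
\rho(t,\nu)=\mathbf 1[\nu=0]-e^{-t}\sum_{l<D}c_l(t,\nu)=e^{-t}\sum_{l\ge D}c_l(t,\nu). \tag{4}
$$

The sum $\sum_{l<D}c_l$ is the coefficient of $z^{D-1}$ in $f/(1-z)$, and $\nu f/(1-z)=tf-f'$. Hence

$$
\rho(t,\nu+1)=-e^{-t}c_{D-1}(t,\nu),\qquad \nu\rho(t,\nu)=e^{-t}\big(Dc_D(t,\nu)-t\,c_{D-1}(t,\nu)\big). \tag{5}
$$

Let $\nu(t)$ count the points in $[0,t)$. For $s\le t$, independence of increments gives

$$\mathbb E\big[e^{zs}(1-z)^{\nu(s)}e^{wt}(1-w)^{\nu(t)}\big]=e^{szw}.$$

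Comparing coefficients, we get

$$
\mathbb E\big[c_l(s,\nu(s))\,c_{l'}(t,\nu(t))\big]=\mathbf 1[l=l']\,s^l/l!. \tag{6}
$$

In particular, the series in (4) converges in $L^2$. The Mecke formula and (4)–(6) give

$$
\mathbb E\sum_q\rho(t_q,\nu_q)^2\le\sum_{l\ge D}\int_0^\infty e^{-2t}\frac{t^l}{l!}\,dt=2^{-D}, \tag{7}
$$

$$
\mathbb E\sum_q\nu_q^2\rho(t_q,\nu_q)^2\le\int_0^\infty e^{-2t}\Big(\frac{D^2t^D}{D!}+\frac{t^{D+1}}{(D-1)!}\Big)dt=\frac{3D^2+D}{2^{D+2}}\le D^22^{-D}.
$$

The $\nu_q$ are distinct, and $\sum_{\nu\ge0}(D^2+\nu^2)^{-1}\le3/D$. By Cauchy–Schwarz,

$$X^2\le\frac3D\sum_q(D^2+\nu_q^2)\rho(t_q,\nu_q)^2,$$

which proves the first claim.

For the second, apply the Mecke formula to the marked process. By (4) and (6), $\rho(s,\nu(s))$ is orthogonal to $c_l(t,\nu(t))$ whenever $l<D$ and $t\ge s$. Taking $l=0$ gives $\mathbb EX=0$. The off-diagonal part of $\mathbb EX^2$ is an integral, over $s<t$ and the two marks, of multiples of $\mathbb E[\rho(s,\nu(s))\rho(t,\nu(t)+1)]$. This expectation vanishes by (5) and the case $l=D-1$. The diagonal part is bounded by (7). □

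Call a matrix of the form $\mathbf 1[f(x)<g(y)]$ a *staircase*.

**Lemma A.2.** *Let $\Phi$ be an average of staircases under a probability measure, and let $b\ge1$ be an integer. There is a random $[0,1]$-valued matrix of rank at most $b^3$ whose expected mean absolute difference from $\Phi$ is at most $2/b$.*

*Proof.* Consider one staircase with $n$ rows, sorted by $f$. The ones in each column form a prefix. Round its length down to one of the values $\lceil an/b\rceil$, $0\le a\le b$. This changes at most a $1/b$ fraction of the entries and leaves rank at most $b$.

Now average $b^2$ independent staircases drawn from the mixture. The expected absolute error at each entry is at most $1/b$. Rounding each sampled staircase proves the claim. □

We also use Theorem 3.3 of Sachdeva and Vishnoi [2013], in the following form. For $\Lambda\ge T\ge1$, some polynomial of degree $O(\sqrt{\Lambda T})$ is within $e^{-T}$ of $e^{-t}$ on $[0,\Lambda]$.

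*Proof of Theorem 3.3.* In this proof, products and functions of matrices are entrywise, and $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. Let $1\le T\le\frac12\log m$ be a parameter. The notation $\lesssim$ hides a factor $(\log m)^{O(1)}$, with constants depending only on $D$.

We may assume that the kernels are positive. Otherwise, set each $L_q$ to zero outside the rectangle supporting its weight. This neither increases its rank nor changes (1). Then add $\epsilon$ to both kernels and let $\epsilon\to0$.

**1) Reduction to the nearest anchor.** Extend the anchors to an infinite i.i.d. sequence. In the joint case, put $L_q=0$ for $q>m$. Attach independent variables $U_q\sim\mathrm{Unif}(0,1)$ and $\Gamma_q\sim\mathrm{Gamma}(2,1)$, and set

$$
u_q(x)=\log\frac{U_q}{K(i_q,x)},\qquad v_q(y)=\log\frac{\Gamma_q}{K'(j_q,y)},\qquad d_q(x,y)=u_q(x)+v_q(y).
$$

Let $G(x,y)=L_q(x,y)$ for the $q\le m$ minimizing $d_q(x,y)$. Since $U_q\Gamma_q$ is standard exponential, $q$ is selected with probability proportional to $K(i_q,x)K'(j_q,y)$. Therefore

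$$\mathbb E[G\mid s_1,\dots,s_m]=\hat R. \tag{8}$$

Let $F_x,F'_y,F_{xy}$ be the distribution functions of $u_q(x),v_q(y),d_q(x,y)$. They are continuous and strictly increasing on their supports, which are intervals. Define

$$
\alpha_q(x)=F_x(u_q(x)),\qquad\beta_q(y)=F'_y(v_q(y)),\qquad t_q(x,y)=mF_{xy}(d_q(x,y)).
$$

At each entry, $(\alpha_q,\beta_q)$ is uniform on $[0,1]^2$ and $t_q$ is uniform on $[0,m]$. A fresh anchor with both a smaller $u$ and a smaller $v$ has a smaller $d$. By the independence of $u$ and $v$,

$$t_q\ge m\,\alpha_q\beta_q. \tag{9}$$

**2) Truncation.** Let $\tilde m\sim\mathrm{Poisson}(m)$ be independent of everything else. From now on, indices range over $[\tilde m]$. Put $g_q=L_q\mathbf 1[t_q\le T]$ and

$$I_{pq}=\mathbf 1[t_p<t_q]=\mathbf 1[u_p(x)-u_q(x)<v_q(y)-v_p(y)].$$

Each $I_{pq}$ is a staircase. With $\nu_q=\sum_{p\ne q}I_{pq}$, define

$$
G^\circ=\sum_qg_q\mathbf 1[\nu_q=0],\qquad Y=\sum_q\ \sum_{J\not\ni q,\ |J|<D}(-1)^{|J|}g_q\,\pi_{|J|}(t_q)\prod_{p\in J}I_{pq}. \tag{10}
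$$

At a given entry, the nearest anchors in $[m]$ and $[\tilde m]$ differ with probability at most $\mathbb E|\tilde m-m|/m\le m^{-1/2}$. The probability that no $t_q$ is at most $T$ equals $e^{-T}$. Hence

$$\|G-G^\circ\|_{\mathbb E}^2\le8e^{-T}. \tag{11}$$

Moreover, $G^\circ-Y=\sum_qg_q\rho(t_q,\nu_q)$. Let $\gamma=2^{-D}$ in the parallel case and $\gamma=6D\,2^{-D}$ in the joint case. Applying Lemma A.1 at each entry gives

$$\|G^\circ-Y\|_{\mathbb E}^2\le\gamma,\qquad\text{and } \mathbb EY=\mathbb EG^\circ\text{ in the parallel case}. \tag{12}$$

**3) Localization to rectangles.** Let $a_0=\lceil\log_2m\rceil$. Let $\mathcal H$ be the disjoint union of $[0,2^{-a_0}]\times[0,1]$ and the boxes

$$(2^{-a},2^{1-a}]\times[0,\min(1,2^aT/m)],\qquad1\le a\le a_0.$$

This set contains $\{m\alpha\beta\le T\}$, and $\Lambda:=m\cdot\mathrm{area}(\mathcal H)$ satisfies $T\le\Lambda\le a_0T+1$.

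Call $q$ a *candidate* at $(x,y)$ if $(\alpha_q(x),\beta_q(y))\in\mathcal H$. By (9), every $q$ with $t_q\le T$ is a candidate. The number $Z(x,y)$ of candidates is Poisson with mean $\Lambda$, so its moments up to order $3D$ are $\lesssim1$.

The term $(q,J)$ of $Y$ vanishes unless all members of $\{q\}\cup J$ are candidates. The entries where they are all candidates form a disjoint union of at most $(a_0+1)^D$ combinatorial rectangles.

Next, with $(\alpha,\beta)$ uniform on $\mathcal H$, define the following average of staircases:

$$
\Phi_q(x,y)=\mathbb E_{\alpha,\beta}\,\mathbf 1\big[F_x^{-1}(\alpha)-u_q(x)<v_q(y)-(F'_y)^{-1}(\beta)\big].
$$

Then $\Lambda\Phi_q$ is $m$ times the probability that a fresh anchor is a candidate and is nearer than $q$. It equals $t_q$ when $t_q\le T$, and it is at least $T$ otherwise. Consequently,

$$\big|\mathbf 1[t_q\le T]\,\pi_l(t_q)-\pi_l(\Lambda\Phi_q)\big|\le\pi_l(T)\lesssim e^{-T}. \tag{13}$$

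**4) Low-rank replacement.** Replace the exponential in $\pi_l$ by its polynomial approximation. This gives a polynomial $Q_l$ of degree $O(T\sqrt{\log m})$ with $|Q_l-\pi_l|\lesssim e^{-T}$, and hence $|Q_l|\lesssim1$, on $[0,\Lambda]$.

On each rectangle belonging to $(q,J)$, apply Lemma A.2 with $b=\lceil e^T\rceil$ to the restrictions of $\Phi_q$ and $I_{pq}$. Call the results $\Phi'_q$ and $I'_{pq}$. On that rectangle, replace the term of $Y$ by

$$(-1)^{|J|}L_q\,Q_{|J|}(\Lambda\Phi'_q)\prod_{p\in J}I'_{pq}.$$

Rank is submultiplicative under entrywise products. The replacement, padded with zeros, therefore has rank at most

$$r\,(b^3+1)^{\deg Q_{|J|}+D}=r\exp\big(O(T^2\sqrt{\log m})\big).$$

By (13) and the Lipschitz property of $\pi_l$, its expected mean absolute error on the rectangle is $\lesssim e^{-T}$. Its pointwise error is $\lesssim1$.

Let $B$ be the sum of all replacements if $\tilde m\le2m$, and let $B=0$ otherwise. Then

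$$\operatorname{rank}B\le rm^D\exp\big(O(T^2\sqrt{\log m})\big). \tag{14}$$

Each entry lies in at most $DZ^D$ of the rectangles. Let $\Delta$ be the value of $B-Y$ at a uniformly random entry. Then $|\Delta|\lesssim Z^D$, so $\mathbb E|\Delta|^3\lesssim1$. Sum the mean errors weighted by the areas of the rectangles, and use Cauchy–Schwarz on the event $\tilde m>2m$, which has probability at most $1/m$. This gives

$$\mathbb E|\Delta|\lesssim e^{-T}\,\mathbb EZ^D+m^{-1/2}(\mathbb EZ^{2D})^{1/2}\lesssim e^{-T}.$$

Therefore $\|B-Y\|_{\mathbb E}^2\le(\mathbb E|\Delta|\cdot\mathbb E|\Delta|^3)^{1/2}\lesssim e^{-T/2}$.

Set $\delta=(\log m)^{-2}$ and $T=C_1\log\log m$, with $C_1$ sufficiently large in terms of $D$. Together with (11) and (12), this yields, for large $m$,

$$\|G-B\|_{\mathbb E}\le\sqrt\gamma+\delta,\qquad\text{and }\|\mathbb EG-\mathbb EB\|\le\delta\text{ in the parallel case}. \tag{15}$$

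**5) Averaging.** Given $s_1,\dots,s_m$, take $\lceil\delta^{-2}\rceil$ conditionally independent copies of $(G,B)$, with averages $\bar G$ and $\bar B$. By (8), $\|\hat R-\bar G\|_{\mathbb E}\le\delta$. By (15) and the triangle inequality,

$$\|\hat R-\bar B\|_{\mathbb E}\le\sqrt\gamma+2\delta.$$

By (14), $\operatorname{rank}\bar B\le rm^D\kappa_C(m)$ for a suitable $C$. Squaring proves both parts. □

## B PROOF OF THEOREM 3.4

*Proof.* We let the bandwidth tend to zero, then the matrix size to infinity, and finally $m$ to infinity. The parameters are fixed in the last step.

**1) The small-bandwidth limit.** Let $R$ be a uniformly random $n\times n$ sign matrix. Call it *regular* if any two different rows, and any two different columns, have inner product at most $n/4$ in absolute value. By Hoeffding's inequality, this holds with probability tending to one. For regular $R$, take

$$K(i,x)=\exp\big(-|R_{i\cdot}-R_{x\cdot}|^2/2h^2\big),$$

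and define $K'$ likewise from the columns.

First let $r=1$. For an anchor $(i,j)$, set $A=\mathrm{diag}(K(i,\cdot))^{1/2}$ and $A'=\mathrm{diag}(K'(j,\cdot))^{1/2}$. As $h\to0$, we have $ARA'\to R_{ij}e_ie_j^\top$. Its top singular value is eventually simple, and the top singular triple can be chosen so that $(\sigma,a,a')\to(1,R_{ij}e_i,e_j)$. By the Eckart–Young theorem, the minimizer of (2) is

$$
\sigma A^{-1}aa'^\top A'^{-1}=\sigma^{-1}(RA'a')(a^\top AR)\ \longrightarrow\ \big(R_{xj}R_{ij}R_{iy}\big)_{x,y}. \tag{16}
$$

Define row and column features by

$$
u_q(x)=\frac{R_{i_q\cdot}\cdot R_{x\cdot}}{\sqrt n},\quad\xi_q(x)=R_{xj_q}R_{i_qj_q},\quad v_q(y)=\frac{R_{\cdot j_q}\cdot R_{\cdot y}}{\sqrt n},\quad\eta_q(y)=R_{i_qy}.
$$

The weights in (1) are proportional to $\exp(\sqrt n\,(u_q+v_q)/h^2)$. Hence $\hat R$ converges to the matrix $\Psi_n$ obtained by evaluating

$$\Psi\big((u,\xi),(v,\eta)\big)=\sum_q\xi_q\eta_q\,C_q(u,v)$$

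at these features. Here $C_q$ indicates that $q$ maximizes $z_q=u_q+v_q$, with ties shared equally.

For general $r$, use $R\otimes H$, where $H$ is an $r\times r$ Hadamard matrix, and let the kernels depend only on the first index. All singular values of $H$ are equal. For small $h$, the rank-$r$ fits are therefore the rank-one fits tensored with $H$, and the limiting reconstruction is $\Psi_n\otimes H$.

**2) The large-matrix limit.** Let $\mu$ be the product of the standard Gaussian law on $\mathbb R^m$ and the uniform law on $\{\pm1\}^m$. We claim that the empirical law of the row features converges weakly to $\mu$ in probability as $n\to\infty$.

Condition on the anchors and the anchor rows. With probability tending to one, the $i_q$ are distinct and so are the $j_q$. The Gram matrix of the anchor rows, divided by $n$, tends to the identity in probability. The remaining rows have i.i.d. features with $\xi$ uniform. Deleting the coordinates $j_1,\dots,j_m$ changes each $u_q$ by at most $m/\sqrt n$ and makes $u$ independent of $\xi$. The claim follows from the multivariate central limit theorem and the law of large numbers. The same argument applies to the columns.

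Regard $\Psi$ as an integral operator on $L^2(\mu)$. It is bounded and almost everywhere continuous, with $\|\Psi\|=1$. Given $\epsilon>0$, choose a finite partition into sets with $\mu$-null boundary, and a function $\Psi'$ constant on products of cells, such that $\|\Psi-\Psi'\|<\epsilon$. The same inequality holds under the empirical laws with probability tending to one. The singular values of $\Psi'$ depend continuously on the cell masses, and $\sqrt{\tau_k}$ is $1$-Lipschitz. Hence

$$\sup_k|\tau_k(\Psi_n\otimes H)-\tau_k(\Psi\otimes H)|\to0\quad\text{in probability}. \tag{17}$$

**3) The spectrum of $\Psi$.** Let $u,u',v$ be independent standard normal variables, and put $\theta(z)=\Pr(u+v>z)$. Define $\psi$ by $\psi(\theta(z))=\Pr(u+v>z,\ u'+v>z)$. For $z>0$, this probability is at most $\Pr(u+u'+2v>2z)\le e^{-z^2/3}$, whereas $\theta(z)=e^{-(1+o(1))z^2/4}$. Thus

$$\psi(\theta)\le\theta,\qquad\psi(\theta)=o(\theta)\ \text{ as }\theta\to0. \tag{18}$$

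The variable $\theta_q=\theta(z_q)$ is uniform on $[0,1]$. Expanding $\prod_{p\ne q}(1-\mathbf 1[z_p>z_q])$ gives $C_q=\sum_{S\not\ni q}F_{q,S}$ almost surely, where

$$F_{q,S}=(1-\theta_q)^{m-1-|S|}\prod_{p\in S}\big(\theta_q-\mathbf 1[z_p>z_q]\big).$$

Given $z_q$, the factors in the product are independent and centered. For fixed $l=|S|$ and $m\to\infty$,

$$\|F_{q,S}\|^2=\int_0^1\theta^l(1-\theta)^{2m-2-l}\,d\theta\sim\frac{l!}{(2m)^{l+1}}. \tag{19}$$

Let $E_{u_p}$ denote averaging over $u_p$. For $p\in S$,

$$\|E_{u_p}F_{q,S}\|^2\le\int_0^1\psi(\theta)\,\theta^{l-1}(1-\theta)^{2m-3-l}\,d\theta=o(m^{-l-1}). \tag{20}$$

The last step follows from (18), the substitution $\theta=t/m$, and dominated convergence. The same bound holds for $E_{v_p}$.

Let $V_{q,S}\subset L^2(\mu)$ consist of the functions $\xi_qf(u_q,u_S)$ with $E_{u_p}f=0$ for all $p\in S$. These spaces are mutually orthogonal. The projection of $\Psi$ onto $V_{q,S}\otimes V_{q,S}$ is

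$$W_{q,S}=\xi_q\eta_q\prod_{p\in S}(I-E_{u_p})(I-E_{v_p})F_{q,S}.$$

Indeed, averaging over the coordinates outside $S\cup\{q\}$ removes each $F_{q,S'}$ with $S'\not\subseteq S$, and the centering removes those with $S'\subsetneq S$. The averaging operators are commuting orthogonal projections, so (19) and (20) give $\|W_{q,S}\|^2\sim l!/(2m)^{l+1}$.

Fix $D'>D$, and let $W=\sum_q\sum_{D\le|S|<D'}W_{q,S}\otimes H$. There are $m\binom{m-1}l\sim m^{l+1}/l!$ pairs with $|S|=l$. Hence

$$\langle\Psi\otimes H,W\rangle=\|W\|^2\to\sum_{D\le l<D'}2^{-l-1}=2^{-D}-2^{-D'}.$$

The summands act on mutually orthogonal subspaces. Under the uniform probability measure on $[r]$, the kernel $H$ has operator norm $r^{-1/2}$. Therefore

$$\|W\|_{\rm op}^2\le r^{-1}\max_{D\le|S|<D'}\|W_{q,S}\|^2=O\big(1/(rm^{D+1})\big).$$

Let $B$ be a best rank-$k$ approximation to $\Psi\otimes H$. Then $\|B\|\le1$, so its nuclear norm is at most $\sqrt k$. It follows that

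$$\|\Psi\otimes H-B\|\,\|W\|\ge\langle\Psi\otimes H-B,W\rangle\ge\|W\|^2-\sqrt k\,\|W\|_{\rm op}.$$

For $k=o(rm^{D+1})$, the last term tends to zero. Letting $m\to\infty$ and then $D'\to\infty$ gives

$$\liminf\tau_k(\Psi\otimes H)\ge2^{-D}. \tag{21}$$

**4) Fixing the parameters.** Given $m$ and $r$, use (17) to choose $n$ and a regular $R$ for which the supremum in (17) has expectation at most $1/m$ over the anchors. There are finitely many anchor tuples. We can therefore choose $h>0$ so that all fits and all reconstructions are entrywise within $1/m$ of their limits.

Finally, divide $R$ and $h$ by $1+1/m$. This preserves the kernels and places the fits in $[-1,1]$. These steps change $\mathbb E\tau_k$ by $O(1/m)$ uniformly in $k$, so the theorem follows from (21). □

## C PROOF OF THEOREM 3.5

*Proof.* Take $G$, $B$ and $\delta$ from Appendix A with $D=1$. By (8) and (15), we have $\|\mathbb EB-\mathbb E\hat R\|\le\delta$ and $\|B\|_{\mathbb E}\le3$.

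Average $\lceil\delta^{-2}\rceil$ independent copies of $B$, now resampling the anchors as well. The average is within $3\delta$ of $\mathbb EB$ in the norm $\|\cdot\|_{\mathbb E}$. Some realization is therefore within $4\delta\le1/\log m$ of $\mathbb E\hat R$. By (14), its rank is at most $rm\,\kappa_C(m)$. The triangle inequality gives the first bound, and Jensen's inequality gives the second. □

## D PROOF OF THEOREM 3.6

*Proof.* We use Appendix B with $r=1$. Let $P_n$ project onto the span of the vectors $\xi_1,\dots,\xi_m\in\mathbb R^n$. Their normalized Gram matrix tends to the identity. By convergence of the empirical feature laws, in probability,

$$\|P_n\Psi_n\|^2\to\omega_m:=\sum_q\mathbb E_v\big(\mathbb E_uC_q(u,v)\big)^2.$$

This is the probability that the vectors $u+v$ and $u'+v$ have the same maximizing coordinate, where $u'$ is an independent copy of $u$. Comparing both maxima with a threshold gives, for every $\theta\in(0,1)$,

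$$\omega_m\le2(1-\theta)^m+m\,\psi(\theta).$$

Take $\theta=t/m$, let $m\to\infty$, and then let $t\to\infty$. By (18), $\omega_m\to0$.

For each $m$, we can thus fix $n$, a regular $R$, and anchors such that the $\xi_q$ are linearly independent, $\|P_n\Psi_n\|^2\le\omega_m+1/m$, and the supremum in (17) is at most $1/m$. Put $R^\star=\Psi_n$, and keep the kernels computed from $R$. Taking $k=0$ in (17) shows that $\|R^\star\|\to1$.

We next check that $R^\star$ agrees with $R$ on every anchor row and column. At such an entry, an anchor sharing its row or column has score $z_q\ge3\sqrt n/4$. Every other anchor has score at most $\sqrt n/2$. So all maximizing anchors share a row or column with the entry, and their limiting models (16) equal $R$ there.

Now apply the derivation of (16) to $R^\star$. The limit depends only on the anchor's row and column, so the fits to $R^\star$ at the chosen anchors have the same limits as the fits to $R$. As $h\to0$, their reconstruction tends to $\Psi_n=R^\star$, and $P\to P_n$. Choosing $h$ small enough proves (1) and (2). As in Appendix B, dividing $R^\star$ by $1+1/m$ places these fits in $[-1,1]$ without affecting any limit.

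For (3), put $k=r'm'\kappa_C(m')$. Then $k\le m^{c+o(1)}=o(m^{\lfloor c\rfloor+1})$, so (21) gives $\tau_k(R^\star)\ge2^{-\lfloor c\rfloor}-o(1)$. Theorem 3.5 now yields

$$\big(\mathbb E\|R^\star-\hat R'\|^2\big)^{1/2}\ge\sqrt{\tau_k(R^\star)}-\frac1{\log m'}\ge2^{-\lfloor c\rfloor/2}-o(1).\qquad\square$$
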